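# When Does the Assumed Density Point Process Filter Find a Static Stimulus? A √2 Criterion for Gaussian Populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harel, Meir and Opper derived a closed form Gaussian filter for the spikes of a Gaussian population of Gaussian-tuned neurons. We determine when this filter learns a static stimulus. It converges almost surely to the true value, for every stimulus and every initialization, if and only if the dimension is at least two and the two smallest widths of the population, measured in units of tuning width, differ by a factor of at most √2. For every other population, the stimuli in a nonempty open set each have an explicit "ghost", to which the filter converges with positive probability while its variance tends to zero. Outside a Lebesgue null set of stimuli, the truth and the ghost are the only limits, and convergence to the truth is asymptotically efficient. Appending one coordinate of pure noise to each spike makes the filter consistent and efficient for every static stimulus and every Gaussian population.

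## 1 Introduction

When Gaussian tuning curves cover the stimulus space uniformly, the total firing rate does not depend on the stimulus, and a Gaussian prior leads to a Gaussian posterior [1]. When the coverage is not uniform, silent intervals carry information and the posterior is no longer Gaussian. Harel, Meir and Opper [2] treated this case by Assumed Density Filtering (ADF), which continuously projects the posterior onto the Gaussian family [3, 4]. For a Gaussian density of preferred stimuli they obtained explicit equations, and they used the filter's variance to compare encoders for both static and dynamic stimuli. The accuracy of the approximation was examined numerically in [2] and in its extension [5].

We ask which populations this filter can decode correctly, given a stimulus that stays fixed and unlimited time to observe it. The spike train identifies the stimulus for every population, so any error that persists is caused by the projection. The answer depends only on the shape of the population relative to the tuning curves.

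All results concern a static stimulus and the Gaussian populations of [2]. Our contributions are: (i) An almost sure convergence theorem for the unmodified filter, in any dimension and from any initialization, which identifies its limits and their fluctuations for all stimuli outside an explicit null set. (ii) A necessary and sufficient condition for consistency at all stimuli. Every one-dimensional population violates it, and there the probability of a wrong limit can be arbitrarily close to one. (iii) A remedy which leaves the neurons unchanged and runs the same equations with one fictitious dimension.

The closest earlier analysis is that of Opper [4], who derived the asymptotic efficiency of Gaussian ADF assuming that it approaches the right fixed point. Lee et al. [6] recently proved a Bernstein–von Mises theorem for a related one-pass Gaussian recursion, which is first brought near the truth by a batch computation. Global results for recursive second-order methods typically use projections or truncations to control the gain matrix [7, 8]. Gerber and Heine [9] handle multimodal likelihoods with a particle scheme. Here the likelihood need not be log-concave, the gain can increase, and there is no warm start or safeguard. Proving that the gain nevertheless vanishes is the main technical step. Our description of the critical points of the limiting likelihood adapts Martínez's secular equation for the trust-region problem [10] (see also [11]). The idea of removing local minima by adding dimensions is likewise known for that problem [12, 13].

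## 2 Problem formulation

### 2.1 Dense Gaussian neural code

A fixed stimulus $x\in\mathbb R^n$ generates a Poisson process of spikes $(t_i,\theta_i)$, where the mark $\theta_i$ is the preferred stimulus of the neuron that fired. As in [2], the intensity is
$$\lambda^0\,\mathcal N(\theta;c,\Sigma_{\rm pop})\exp\Big(-\tfrac12(x-\theta)^T\Sigma_{\rm tc}^{-1}(x-\theta)\Big),\qquad \lambda^0>0,\quad\Sigma_{\rm pop},\Sigma_{\rm tc}\succ0 .$$
We write $N_t$ for the number of spikes up to time $t$.

Let $0<p_1\le\dots\le p_n$ be the eigenvalues of $\Sigma_{\rm tc}^{-1}\Sigma_{\rm pop}$, with the convention $p_2=\infty$ when $n=1$. The numbers $\sqrt{p_i}$ are the widths of the population in units of tuning width. The model and the filter are both affine equivariant, so we choose coordinates in which
$$c=0,\qquad \Sigma_{\rm tc}=I,\qquad \Sigma_{\rm pop}={\rm diag}(p_i).$$
Put $m_i=1/(1+p_i)$, $M={\rm diag}(m_i)$ and $\Gamma=I-M$. The total firing rate in response to a stimulus $y$ is
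$$\Lambda(y)=\lambda^0\sqrt{\det M}\,e^{-y^TMy/2}.$$
Spikes thus arrive at rate $r=\Lambda(x)$, with independent $\mathcal N(b,\Gamma)$ marks, where $b=\Gamma x$.

### 2.2 The ADF decoder

The filter starts from any $\mu_0\in\mathbb R^n$ and $\Sigma_0\succ0$. Define
$$S=(M^{-1}+\Sigma)^{-1},\qquad g=\lambda^0\sqrt{\det S}\,e^{-\mu^TS\mu/2},\qquad K=\Sigma(I+\Sigma)^{-1}.$$
Here $g$ is the total rate that the filter predicts. For a static state, the equations of [2] are
$$\dot\mu=g\,\Sigma S\mu,\qquad \dot\Sigma=g\,\Sigma(S-S\mu\mu^TS)\Sigma\qquad\text{between spikes},\tag{1}$$
$$\mu\mapsto\mu+K(\theta-\mu),\qquad \Sigma\mapsto K\qquad\text{at a spike with mark }\theta.\tag{2}$$
The model of [2] also allows an observation matrix $H$ of full row rank. Then $(H\mu_t,H\Sigma_tH^T)$ obeys (1)–(2), and our results apply to the estimation of $Hx$.

We call the filter *globally consistent* if $\mu_t\to x$ almost surely for every $x$, $\mu_0$ and $\Sigma_0$.

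## 3 Neural decoding

### 3.1 The exact posterior and its modes

The likelihood of a stimulus $y$ is proportional to $\exp(-t\Lambda(y)-\frac12\sum_{t_i\le t}|y-\theta_i|^2)$. Its negative logarithm, divided by $rt$, converges up to an additive constant to
$$U(y)=\frac{\Lambda(y)}r+\frac12|y-b|^2 .$$
The global minimum of $U$ is at $x$. To describe its other minima, define
$$\psi_x(\omega)=2\log(1+\omega)+\sum_{i=1}^n m_ix_i^2\,\frac{\omega(2p_i-\omega)}{(p_i-\omega)^2},\qquad \Psi(x)=\inf_{p_1<\omega<p_2}\psi_x(\omega),\tag{3}$$
with $\Psi=+\infty$ if $p_1=p_2$. When $\Psi(x)<0$, let $\omega^\dagger$ be the smallest zero of $\psi_x$ in $(p_1,p_2)$, and define the *ghost* of $x$ by
$$x_i^\dagger=\frac{p_i}{p_i-\omega^\dagger}\,x_i .$$
It lies on the opposite side of the population from $x$, along the narrowest axis. Claim 1 in the appendix shows that it is the only other local minimum of $U$.

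Since $\psi_{sx}=s^2\psi_x-2(s^2-1)\log(1+\omega)$, the set $\{\Psi=0\}$ meets each ray from the origin at most once. It is therefore Lebesgue null.

### 3.2 Limits of the ADF approximation

The exact posterior eventually gives a neighborhood of the ghost exponentially small weight. The filter, however, can settle there. Write
$$C(y)=\Gamma+(y-b)(y-b)^T,\qquad J_y=r\nabla^2U(y).$$
At the true stimulus, $J_x=r(\Gamma+Mxx^TM)=rC(x)$ is the Fisher information per unit time.

**Theorem 1.** *Let $\mu_0$ and $\Sigma_0\succ0$ be arbitrary. For every $x$, $\Sigma_t\to0$ almost surely. Moreover:*

*(a) If $\Psi(x)>0$, then $\mu_t\to x$ almost surely.*

*(b) If $\Psi(x)<0$, then almost surely $\mu_t\to x$ or $\mu_t\to x^\dagger$, and both outcomes have positive probability.*

*(c) In either case, let $y$ be one of the listed limits. Then $J_y\succ0$, and conditionally on $\mu_t\to y$,*
$$t\Sigma_t\to J_y^{-1}\ \text{ almost surely},\qquad \sqrt t\,(\mu_t-y)\Rightarrow\mathcal N\big(0,\;rJ_y^{-1}C(y)J_y^{-1}\big).$$
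*For $y=x$ the limiting covariance is $J_x^{-1}$, so the estimate is asymptotically efficient and $\Sigma_t$ is asymptotically its correct covariance.*

The proof is given in the appendix. Its starting point is that, after a small correction, the average of $U$ under $\mathcal N(\mu_t,\Sigma_t)$ has negative drift up to an error of order $\|\Sigma_t\|^3$. Over suitable time windows, the randomness of the marks forces the negative drift to exceed this error, and this leads to $\Sigma_t\to0$. Saddle points are then excluded because $\Sigma_t^{-1}/t$ is a positive matrix which tracks the time average of $\nabla^2U(\mu_t)$.

Convergence to a ghost can be detected by counting spikes. By (3), $\omega^\dagger>2p_1$, and the appendix shows that $\Lambda(x^\dagger)=(1+\omega^\dagger)r$. Hence the ratio of predicted to observed counts, $\int_0^tg\,ds/N_t$, tends to $1$ at the truth and to a number greater than $1+2p_1$ at the ghost.

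### 3.3 Errors caused by lack of spikes

Consider a scalar stimulus far from the population center. A long silence precedes the first spike, and indicates that $|x|$ is large without indicating the sign of $x$. The filter moves outward on whichever side it started. The next result shows that, with high probability, all the subsequent spikes fail to reverse this choice.

**Theorem 2.** *Let $n=1$, and fix $\mu_0>0$ and $\Sigma_0>0$. Then $\Pr(\mu_t\to x^\dagger)\to1$ as $x\to-\infty$.*

**Special cases.** For $n=1$, put $p=\sigma_{\rm pop}^2/\sigma_{\rm tc}^2$. In the original units, $\Psi(x)<0$ is equivalent to
$$\frac{(x-c)^2}{\sigma_{\rm tc}^2+\sigma_{\rm pop}^2}>\min_{\omega>2p}\frac{2(\omega-p)^2\log(1+\omega)}{\omega(\omega-2p)}.$$
(i) The right side is at least $2\log(1+2p)$. Thus the stimuli with ghosts recede to infinity in the uniform coding limit $p\to\infty$, where the filter is exact. (ii) Figure 2 of [2] uses $c=0$, $\sigma^2_{\rm pop}=0.5$ and $\sigma^2_{\rm tc}=0.1$. The stimulus $x=0.5$ shown there is learned almost surely. Taking $\omega=20$ shows that every stimulus with $|x|>2.03$ has a ghost.

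## 4 Consistent neural encoding

### 4.1 Shape of the population

**Theorem 3.** *The filter is globally consistent if and only if*
$$p_2\le2p_1 .$$
*If $p_2>2p_1$, and in particular if $n=1$, then $\{\Psi<0\}$ is a nonempty open set. For each stimulus in it and every initialization, the filter converges to a wrong value with positive probability.*

*Proof.* If $p_2\le2p_1$, every summand in (3) is nonnegative on $(p_1,p_2)$. Hence $\Psi\ge2\log(1+p_1)>0$ everywhere, and Theorem 1(a) applies. Otherwise, fix $\omega\in(2p_1,p_2)$. The coefficient of $x_1^2$ in (3) is then negative, so $\Psi<0$ far along the first axis. The set $\{\Psi<0\}$ is open because $\Psi$ is an infimum of continuous functions. Apply Theorem 1(b). ∎

This bears on the use of the filter's variance as a proxy for the Mean Square Error (MSE) in optimizing an encoder. Suppose that $p_2>2p_1$, and that a static stimulus $X$ is drawn from the filter's own prior $\mathcal N(\mu_0,\Sigma_0)$. Then $\Sigma_t\to0$ almost surely. The MSE of the exact posterior mean also tends to zero, by martingale convergence, because the average mark converges to $\Gamma X$. Yet Fatou's lemma gives
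$$\liminf_{t\to\infty}\mathrm E|\mu_t-X|^2\ \ge\ \mathrm E\big[\,|X^\dagger-X|^2;\ \Psi(X)<0,\ \mu_t\to X^\dagger\big]>0 .$$
Changing $\lambda^0$ only rescales time, so this lower bound is the same at every firing rate. It is therefore a different effect from the finite-time errors that [2] reports when spikes are rare.

### 4.2 Adding a fictitious dimension

The decoder can enforce the condition of Theorem 3 without any change to the neurons. Append to each mark an independent number $\xi_i\sim\mathcal N(0,p_1/(1+p_1))$. Run the filter in dimension $n+1$ on the marks $(\theta_i,\xi_i)$, with population covariance ${\rm diag}(p_1,\dots,p_n,p_1)$ and rate parameter $\lambda^0\sqrt{1+p_1}$. Let $\bar\mu_t$ and $\bar\Sigma_t$ be the resulting mean and covariance of the first $n$ coordinates.

**Theorem 4.** *For every Gaussian population, every static stimulus $x$ and every initialization of the enlarged filter, almost surely $\bar\mu_t\to x$ and $t\bar\Sigma_t\to J_x^{-1}$. Moreover, $\sqrt t\,(\bar\mu_t-x)\Rightarrow\mathcal N(0,J_x^{-1})$.*

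*Proof.* The augmented spikes have exactly the law of the enlarged model at the stimulus $(x,0)$. The two smallest population variances in that model are equal, so Theorem 1(a) and (c) apply. Its Fisher information at $(x,0)$ is block diagonal, with blocks $J_x$ and $rp_1/(1+p_1)$. ∎

Geometrically, the extra coordinate turns the ghost into a saddle, and lets the estimate travel around the region of high firing rate.

## 5 Conclusions

For a static stimulus, the ADF point process filter is globally consistent exactly when the second smallest relative width of the population is at most √2 times the smallest. In all other cases it can become certain of a wrong value, and one artificial coordinate removes this possibility at no asymptotic cost. We have not determined the limit of $\mu_t$ on the null set $\{\Psi=0\}$, which is not needed for Theorems 2–4. Moving stimuli are also outside our analysis. It would be useful to know how long a ghost captures the filter when the state diffuses slowly, and whether the fictitious dimension shortens that time.

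## A Appendix

### A.1 Setting and notation

In A.1–A.4 we fix $x$ and rescale time so that $r=1$. From here on $c$ denotes a constant that may change between occurrences, and $\sigma=\|\Sigma\|$ is the operator norm. Gradients of functions of $(\mu,\Sigma)$ are taken in $\mu$.

With $Z$ standard normal, $g=\mathrm E\Lambda(\mu+\Sigma^{1/2}Z)$. Hence $\partial_\Sigma g=\frac12\nabla^2g$, and all derivatives of $g$ are bounded on $\{\Sigma\succeq0\}$. Since $\nabla g=-gS\mu$ and $\nabla^2g=g(S\mu\mu^TS-S)$, equation (1) reads
$$\dot\mu=-\Sigma\nabla g,\qquad\dot\Sigma=-\Sigma\nabla^2g\,\Sigma .$$
Gaussian integration by parts shows that $\Sigma^{1/2}\nabla g$ and $\Sigma^{1/2}\nabla^2g\,\Sigma^{1/2}$ are bounded. Thus $-c\Sigma\preceq\dot\Sigma\preceq c\Sigma$ and $|\dot\mu|\le c\sqrt\sigma$. The filter is therefore a strong Markov process defined for all times, with $\Sigma_t\succ0$ and
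$$\sigma_t\le e^{c(t-s)}\sigma_s\qquad(s\le t).\tag{4}$$
Define
$$V=\mathrm EU(\mu+\Sigma^{1/2}Z)=g+\tfrac12|\mu-b|^2+\tfrac12{\rm tr}\,\Sigma,\qquad G=\nabla V,\qquad A=\nabla^2V .$$
Uniformly in $\mu$, we have $G=\nabla U(\mu)+O(\sigma)$ and $A=\nabla^2U(\mu)+O(\sigma)$.

Let $Q=\Sigma^{-1}$ and, for a fixed point $y$, let $\zeta=Q(\mu-y)$. Between spikes, $\dot Q=\nabla^2g$ and $\dot\zeta=\nabla^2g\,(\mu-y)-\nabla g$. A spike adds $I$ to $Q$ and $\theta-y$ to $\zeta$. Consequently,
$$Q_t=Q_0+\int_0^tA\,ds+(N_t-t)I,\qquad \zeta_t=\zeta_0+\int_0^t\big[A(\mu-y)-G\big]ds+W_t,\tag{5}$$
where $W_t=\sum_{t_i\le t}(\theta_i-y)-t(b-y)$ is a centered compound Poisson process with covariance $tC(y)$.

### A.2 Critical points of $U$

**Claim 1.** *If $\Psi(x)>0$, the only critical point of $U$ with positive semidefinite Hessian is $x$. If $\Psi(x)<0$, there are exactly two, $x$ and $x^\dagger$. In both cases these Hessians are positive definite.*

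*Proof.* For a point $y$, put $\nu=1+\omega=\Lambda(y)$, $v=My$ and $B=I-\nu M={\rm diag}(m_i(p_i-\omega))$. Then
$$\nabla U(y)=By-b,\qquad\nabla^2U(y)=B+\nu vv^T .$$
If $y$ is critical, the inequality $e^s\ge1+s$ gives
$$U(z)\ge U(y)+\tfrac12(z-y)^TB(z-y)\qquad\text{for all }z.$$
At $y=x$ we have $B=\Gamma\succ0$, so $x$ is the unique global minimum and its Hessian is positive definite. By the same inequality, any other critical point has $\omega>p_1$.

Let $y\ne x$ be critical with $\nabla^2U(y)\succeq0$. A rank-one term cannot remove two negative directions of $B$, so $\omega\le p_2$. The $(1,1)$ entry of the Hessian forces $y_1\ne0$, and hence $x_1\neq0$. Note that $\Psi(x)<0$ also forces $x_1\ne0$, by (3). We may therefore assume $x_1\ne0$.

First consider $p_1<\omega<p_2$. The equation $By=b$ says that $y_i=p_ix_i/(p_i-\omega)$, and then $\Lambda(y)=1+\omega$ says that $\psi_x(\omega)=0$. Thus critical points in this range correspond to zeros of $\psi_x$. Differentiating (3),
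$$\frac\nu2\psi_x'(\omega)=1+\sum_im_ip_i^2x_i^2\frac{1+\omega}{(p_i-\omega)^3}.\tag{6}$$
At a zero, the right side equals $1+\nu v^TB^{-1}v=\det\nabla^2U(y)/\det B$. Now $\det B<0$, and the Hessian is positive definite on the hyperplane orthogonal to the first axis. So it is positive semidefinite exactly when $\psi_x'\le0$, and positive definite exactly when $\psi_x'<0$.

The right side of (6) is strictly increasing, since $(1+\omega)/(p-\omega)^3$ has derivative $(p+3+2\omega)/(p-\omega)^4$. Also $\psi_x(p_1+)=+\infty$. Thus $\psi_x$ strictly decreases, and then possibly strictly increases. If $\Psi>0$ it has no zero. If $\Psi<0$, its first zero has $\psi_x'<0$, and any other zero has $\psi_x'>0$.

It remains to exclude $\omega=p_2<\infty$. For each $i$ with $p_i=p_2$, the equation $By=b$ gives $x_i=0$. The principal minor of the Hessian on $\{1,i\}$ is $\nu B_{11}v_i^2$, so $y_i=0$ as well. Delete these coordinates. The reduced model has the same function $\psi_x$, and $\omega$ is interior to its interval. The previous case gives $\psi_x(p_2)=0$ and $\psi'_x(p_2)\le0$. Hence $\psi_x$ decreases to zero on $(p_1,p_2)$, so $\Psi(x)=0$, which was excluded. ∎

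**Claim 2.** *(i) There is $c_0>0$ such that $|\partial_e^2U|+|\partial_e^3U|+|\partial_e^4U|\ge c_0$ at every point and for every unit vector $e$.*

*(ii) If $y\ne z$ are critical points with $U(y)=U(z)$, then $(z-y)^T\nabla^2U(z)(z-y)>0$.*

*Proof.* On any line, with a suitable arclength coordinate $s$, the function $\Lambda$ is proportional to $e^{-\kappa s^2/2}$ for some $\kappa>0$. Then
$$U''=1-\kappa(1-\kappa s^2)\Lambda,\qquad U'''=\kappa^2s(3-\kappa s^2)\Lambda .$$
If both vanish, then $s=0$, where $U''''=3\kappa^2\Lambda>0$. Since $\nabla^2U\to I$ at infinity, compactness proves (i).

The function $U''$ is positive for $\kappa s^2\ge1$ and strictly increasing in $|s|$ elsewhere. Thus it has at most two zeros, and if it has two, it is positive outside the interval they bound. In (ii), two applications of Rolle's theorem place two zeros strictly between $y$ and $z$. ∎

### A.3 Vanishing of the covariance

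#### A.3.1 A corrected Lyapunov function

Following the perturbed Lyapunov function method [14], we add to $V$ a term that cancels the leading effect of the noise. Put
$$\Phi=V+\tfrac12{\rm tr}\big(C(\mu)\Sigma\big),\qquad D=G^T\Sigma G+\tfrac12{\rm tr}(\Sigma A\Sigma A).$$
Both are nonnegative, and the sublevel sets of $\Phi$ in $\{\Sigma\succeq0\}$ are compact. Let $\mathcal L$ be the generator of the filter, and let $\gamma>0$ be the smallest eigenvalue of $\Gamma$.

**Claim 3.** *For bounded $\mu$ and $\sigma\le1$, we have $\mathcal L\Phi=-D+O(\sigma^3)$.*

*Proof.* Up to $O(\sigma^3)$, the jump (2) satisfies
$$\mathrm E\Delta\mu=-(\Sigma-\Sigma^2)(\mu-b),\qquad\mathrm E\Delta\mu\Delta\mu^T=\Sigma C\Sigma,\qquad\Delta\Sigma=-\Sigma^2,$$
where $C=C(\mu)$. For a smooth $F$ with bounded third derivatives, Taylor's formula therefore gives
$$\mathcal LF=-\nabla F^T\Sigma G+\nabla F^T\Sigma^2(\mu-b)-{\rm tr}(\partial_\Sigma F\,\Sigma A\Sigma)+\tfrac12{\rm tr}(\nabla^2F\,\Sigma C\Sigma)+O(\sigma^3).$$
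For $F=V$ this is
$$-D+G^T\Sigma^2(\mu-b)+\tfrac12{\rm tr}(A\Sigma C\Sigma)+O(\sigma^3).$$
For $F=\frac12{\rm tr}(C\Sigma)$ we have $\nabla F=\Sigma(\mu-b)$, $\nabla^2F=\Sigma$ and $\partial_\Sigma F=C/2$, which gives
$$-G^T\Sigma^2(\mu-b)-\tfrac12{\rm tr}(C\Sigma A\Sigma)+O(\sigma^3).$$
Add the two expressions. ∎

#### A.3.2 Small covariance

The term $D$ need not dominate $\sigma^3$ pointwise, so we average over time. Given $L\ge1$ and an initial state, put
$$\tau=4L^2\gamma^{-1}\sigma_0^{-4/3},\qquad R_t=\Sigma_0^{1/2}Q_t\Sigma_0^{1/2}-I,$$
$$T=\tau\wedge\inf\big\{t:\ \|R_t\|\ge\tfrac12\ \text{ or }\ |\mu_t-\mu_0|\ge\sigma_0^{1/4}\big\}.$$
We call $[0,T]$ a *window*. The next estimate is uniform in the condition number of $\Sigma_0$.

**Claim 4.** *For every $v$ there are $L$ and $\epsilon>0$ such that, whenever $\Phi_0\le v$ and $\sigma_0\le\epsilon$,*
$$\mathrm E\Big[\Phi_T+\tfrac12\int_0^T(D_t+\sigma_t^3)\,dt\Big]\le\Phi_0 .$$

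*Proof.* In this proof $\sigma$ stands for $\sigma_0\le\frac12$. Before $T$ we have $\frac23\Sigma_0\preceq\Sigma_t\preceq2\Sigma_0$. By Claim 3 and Dynkin's formula, there is $c_1$, depending on $v$ but not on $L$, such that the conclusion holds unless
$$\mathrm E\int_0^TD_t\,dt\le c_1\sigma^3\tau.\tag{7}$$
Fix $L$, and suppose that (7) holds along a sequence of initial states with $\Phi_0\le v$ and $\sigma\to0$. We show that this is impossible if $L$ is large. The constants in $O(\cdot)$ and $O_P(\cdot)$ below may depend on $L$.

*Step 1: the mean follows the noise.* Use (5) with $y=\mu_0$, and put
$$\alpha_t=\Sigma_0^{1/2}G_t,\quad\beta_t=\Sigma_0^{1/2}A_t\Sigma_0^{1/2},\quad u_t=\Sigma_0^{-1/2}(\mu_t-\mu_0),\quad Y_t=\Sigma_0^{1/2}W_t .$$
Before $T$ we have $|\alpha_t|^2+\|\beta_t\|^2\le5D_t$. By (7) and Cauchy–Schwarz,
$$\int_0^T(|\alpha|+\|\beta\|)\,dt=O_P(\sigma^{3/2}\tau)=O_P(\sigma^{1/6}).$$
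Equations (5) become
$$R_t=\int_0^t\beta\,ds+(N_t-t)\Sigma_0,\qquad(I+R_t)u_t=Y_t+\int_0^t(\beta u-\alpha)\,ds .$$
Take suprema over the closed interval $[0,T]$. Doob's inequality gives $\sup\|R\|=O_P(\sigma^{1/6})$ and $\sup|Y|=O_P(\sigma^{-1/6})$. The second equation then gives $\sup|u-Y|\le O_P(\sigma^{1/6})(1+\sup|u|)$. Hence
$$\sup|u-Y|=O_P(1),\qquad\sup|\mu-\mu_0|=O_P(\sigma^{1/3}).$$
In particular, $\Pr(T=\tau)\to1$.

*Step 2: four nearly flat points along a line.* Define
$$\varphi(u)=\sigma^{-3/2}U(\mu_0+\Sigma_0^{1/2}u).$$
Its derivatives of order $j\ge3$ are $O(\sigma^{(j-3)/2})$ everywhere. By (7), some deterministic $t\in[\tau/2,\tau)$ has $\mathrm E[D_t;\,t<T]\le2c_1\sigma^3$. Thus $\Pr(t<T,\ D_t>20c_1\sigma^3)\le0.1$.

Recall that $G$ and $A$ differ from $\nabla U$ and $\nabla^2U$ by at most $c\sigma_t$. So there is $c_2$, *independent of $L$*, such that $t<T$ and $D_t\le20c_1\sigma^3$ imply
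$$u_t\in\mathcal F:=\{u:\ |\nabla\varphi(u)|\le c_2,\ \|\nabla^2\varphi(u)\|\le c_2\}.$$
By Step 1 there is a constant $w$, which may depend on $L$, such that eventually $\Pr({\rm dist}(Y_t,\mathcal F)\le w)\ge0.8$.

Let $e$ be a unit eigenvector of $\Sigma_0$ with eigenvalue $\sigma$, and put $\rho=L\sigma^{-1/6}$. With probability tending to one, $N_t\ge\tau/4$. Given such a value of $N_t$, the vector $Y_t$ is Gaussian with covariance
$$N_t\Sigma_0^{1/2}\Gamma\Sigma_0^{1/2}\succeq\rho^2ee^T .$$
It is therefore distributed as $\rho Ze$ plus an independent vector, with $Z$ a scalar standard normal. By Fubini's theorem there is a line $a(z)=a_0+\rho ze$ such that
$$\Pr\big({\rm dist}(a(Z),\mathcal F)\le w\big)\ge0.7 .$$
A set of standard normal measure at least $0.7$ has Lebesgue measure greater than $3/2$ within $[-2,2]$. Hence there are $z_1,\dots,z_4\in[-2,2]$, at mutual distances at least $1/4$, with ${\rm dist}(a(z_j),\mathcal F)\le w$.

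*Step 3: contradiction with Claim 2.* Since $\nabla^3\varphi=O(1)$, both $\nabla\varphi$ and $\nabla^2\varphi$ are $O(1)$ at the points $a(z_j)$.

The function $z\mapsto\nabla\varphi(a(z))$ has third derivative $O(\rho^3\sigma^{1/2})=O(1)$. By interpolation at three of the $z_j$, its first two derivatives are $O(1)$ on $[-2,2]$. Similarly, $z\mapsto\nabla^2\varphi(a(z))$ has second derivative $O(\rho^2\sigma^{1/2})=O(1)$, so its first derivative is $O(1)$. Dividing by $\rho$, we obtain
$$\nabla\partial_e\varphi=o(1),\qquad\nabla^2\partial_e\varphi=o(1)\qquad\text{at each }a(z_j).$$
Also $\nabla^3\partial_e\varphi=o(1)$ everywhere. Thus $\partial_e\varphi$ varies by $o(1)$ on the closed ball of radius $w$ around $a(z_j)$, and this ball meets $\mathcal F$. It follows that
$$f(z):=\partial_e\varphi(a(z))=\sigma^{-1}\partial_eU\big(\mu_0+\Sigma_0^{1/2}a_0+L\sigma^{1/3}ze\big)$$
eventually satisfies $|f(z_j)|\le c_2+1$ for all four $j$.

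The mean value theorem for third divided differences gives $z^*\in[-2,2]$ with $|f'''(z^*)|\le6\cdot4^4(c_2+1)$. On the other hand,
$$f'=L\sigma^{-2/3}\partial_e^2U,\qquad f''=L^2\sigma^{-1/3}\partial_e^3U,\qquad f'''=L^3\partial_e^4U,$$
and we showed that $f'$ and $f''$ are $O(1)$. Claim 2(i), applied at the point corresponding to $z^*$, now yields
$$c_0\le o(1)+6\cdot4^4(c_2+1)L^{-3}.$$
This fails for large $L$, since $c_0$ and $c_2$ do not depend on $L$. ∎

#### A.3.3 Large covariance

**Claim 5.** *For every $v$ and $\epsilon>0$ there is $q>0$ such that, from any state with $\Phi_0\le v$ and $\sigma_0\ge\epsilon$, the process $\Phi_t$ falls below $\Phi_0-\gamma\epsilon/4$ with probability at least $q$.*

*Proof.* Allow singular covariances, so that the set of such states $(\mu,\Sigma)$ is compact. Equations (1)–(2) are smooth near this set. Since $V$ is an average of $U$ over $\mu+{\rm range}\,\Sigma$, some point $y$ of this affine space has
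$$U(y)\le V\le\Phi-\gamma\epsilon/2 .$$
Applying (2) $k$ times with mark $y$ gives the state
$$\big(y+(I+k\Sigma)^{-1}(\mu-y),\ \Sigma(I+k\Sigma)^{-1}\big).$$
This tends to $(y,0)$, where $\Phi=U(y)$. For some $k$, the decrease in $\Phi$ therefore exceeds $\gamma\epsilon/4$. By continuity, the same holds for all nearby initial states whenever exactly $k$ spikes, with marks near $y$, occur in a sufficiently short interval. That event has positive probability. A finite subcover gives a uniform $q$. ∎

#### A.3.4 Combining the two regimes

**Claim 6.** *From every initial state, almost surely, $\Phi_t$ has a finite limit and $\int_0^\infty(D+\sigma^3)\,dt<\infty$. Consequently $\sigma_t\to0$.*

*Proof.* Let $\mathcal G$ be the event in the first sentence. It is invariant under time shifts. By (4), $\sigma_t^3\le c\int_{t-1}^t\sigma_s^3ds$, so finiteness of the integral implies $\sigma_t\to0$.

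*Returns to a bounded set.* Since $\nabla^2g\succeq-gI$, we have $Q_t\succeq(N_t-\int_0^tg\,ds)I$. Between spikes, $Q\mu$ has derivative $g(\mu^TS\mu)S\mu$, which is bounded, and at a spike it increases by $\theta$. Hence $\limsup|Q_t\mu_t|/t\le c$ almost surely, for a deterministic $c$.

If $g_t\le\frac12$ for all large $t$, it follows that $\sigma_t\to0$ and $\limsup|\mu_t|\le2c$. Otherwise the process visits the bounded set $\{g>\frac12\}$ at arbitrarily large times. In both cases $\liminf\Phi_t<v_0$, for a deterministic $v_0$.

*A uniform lower bound on $\Pr(\mathcal G)$.* Take $L,\epsilon,q$ from Claims 4 and 5 with $v=v_0+1$, and put $\delta=\min(1,\gamma\epsilon/8)$. Let $h(u)$ be the infimum of $\Pr(\mathcal G)$ over initial states with $\Phi_0\le u$, with $h(u)=1$ if there are none.

Start with $\Phi_0\le u\le v_0$. Run consecutive windows for as long as the state at the start of the next window has $\sigma\le\epsilon$ and $\Phi\le u+\delta$. The window endpoints $T_j$ cannot accumulate at a finite time, since the state has left limits with $\Sigma\succ0$. By Claim 4, the stopped sequence
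$$\Phi_{T_j}+\tfrac12\int_0^{T_j}(D+\sigma^3)\,dt$$
is a nonnegative supermartingale. With probability at least $\delta/(v_0+\delta)$, it never exceeds $u+\delta$. On that event there are two possibilities.

If the windows continue forever, the supermartingale converges. The integral is then finite and $\sigma_t\to0$. The oscillation of $\Phi$ on $[T_j,T_{j+1})$ is $O(\sigma_{T_j}^{1/4})$, so $\mathcal G$ occurs.

If they stop, they do so at a state with $\sigma>\epsilon$ and $\Phi\le u+\delta$. By Claim 5, the process then reaches $\{\Phi\le u-\delta\}$ with probability at least $q$.

Together these give
$$h(u)\ge\frac{q\delta}{v_0+\delta}\,h(u-\delta).$$
Since $h=1$ on negative numbers, finitely many iterations give $h(v_0)>0$.

Finally, at the first time after each integer $j$ at which $\Phi\le v_0$, the conditional probability of $\mathcal G$ is at least $h(v_0)$. Lévy's zero–one law gives $\Pr(\mathcal G)=1$. ∎

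### A.4 Proof of Theorem 1

Claim 6 gives $\Sigma_t\to0$ for every $x$. Now assume $\Psi(x)\neq0$.

#### A.4.1 Identification of the limit

By Claim 6, almost surely $\mu_t$ is bounded and $U(\mu_t)$ has a limit $U_\infty$. By (5), $\|Q_t\|=O(t)$. Since $D\ge|G|^2/\|Q\|$, Kronecker's lemma gives
$$\frac1t\int_0^t|\nabla U(\mu_s)|^2ds\to0 .$$
We can therefore choose $t_k\to\infty$ such that $\mu_{t_k}$ converges to a critical point $y$, and the occupation measures $t_k^{-1}\int_0^{t_k}\delta_{\mu_s}ds$ converge to a probability measure $\pi$. This measure is supported on critical points with value $U_\infty=U(y)$.

Consider $F_t=(\mu_t-y)^TQ_t(\mu_t-y)$, first for a deterministic $y$. Between spikes,
$$\dot F=(\mu-y)^T\nabla^2g\,(\mu-y)-2(\mu-y)^T\nabla g .$$
Completing the square shows that its jump is $|\theta-y|^2-(\theta-\mu)^T(I-K)(\theta-\mu)$. Hence
$$\mathcal LF=(\mu-y)^TA(\mu-y)-2(\mu-y)^TG+{\rm tr}\big(KC(\mu)\big).$$
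The local martingale part of $F$ is a polynomial in $y$ whose coefficients have predictable quadratic variation $O(t)$, because $\mu_t$ is bounded. It is therefore almost surely $o(t)$ for all $y$ simultaneously, and we may use our random point $y$.

Since $\mu_{t_k}\to y$ and $\|Q_t\|=O(t)$, we have $F_{t_k}/t_k\to0$. Thus
$$\int(z-y)^T\nabla^2U(z)(z-y)\,\pi(dz)=0 .$$
Claim 2(ii) forces $\pi=\delta_y$. Then (5) gives
$$\nabla^2U(y)=\lim_kQ_{t_k}/t_k\succeq0 .$$
By Claim 1, $y$ is one of the limits listed in the theorem, and it is a strict local minimum.

The sum of $|\Delta\mu|^3$ over all spikes has compensator at most a random multiple of $\int\sigma^3dt<\infty$. So the jumps of $\mu_t$ tend to zero, and the set of its limit points is connected. This set lies in $\{U=U(y)\}$, in which $y$ is isolated. Hence $\mu_t\to y$.

#### A.4.2 Each limit has positive probability

Let $y$ be $x$ or $x^\dagger$, and choose $0<\kappa\le\frac14$ with $\nabla^2U(y)\succeq4\kappa I$. Since $\nabla U(y)=0$, near $y$ we have
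$$|A(\mu-y)-G|\le c\big(|\mu-y|^2+\sigma\big).\tag{8}$$
Choose $\delta\in(0,\kappa]$ small, and then an integer $k$ large.

Applying (2) $k$ times with mark $y$ adds $kI$ to $Q$ and leaves $\zeta$ unchanged. By continuity, the filter therefore reaches $\{Q\succ kI,\ |\zeta|<\delta k\}$ with positive probability. Restart time at such a state. By the law of large numbers, with positive probability,
$$|N_t-t|+|W_t|\le\delta(k+t)\qquad\text{for all }t\ge0 .$$
On this event, consider the bounds
$$Q_t\succeq\kappa(k+t)I,\qquad|\zeta_t|\le3\delta(k+t).$$
While they hold, $|\mu_t-y|\le3\delta/\kappa$ and $\sigma_t\le1/(\kappa k)$. By the choice of $\delta$ and $k$, we then have $A\succeq3\kappa I$, and the right side of (8) is at most $\delta$. Equations (5) give the stronger bounds
$$Q_t\succeq2\kappa(k+t)I,\qquad|\zeta_t|\le2\delta(k+t),$$
up to and including any first failure time. By right continuity, no failure occurs. Thus $\mu_t$ stays within $3\delta/\kappa$ of $y$. For small $\delta$, A.4.1 implies that it converges to $y$.

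#### A.4.3 Fluctuations

On $\{\mu_t\to y\}$, equation (5) gives $Q_t/t\to\nabla^2U(y)\succ0$, and so $\zeta_t=o(t)$. By (5) and (8), for $t\ge1$ and a random constant $c$,
$$|\zeta_t-W_t|\le\ell(t):=c+c\int_1^t\Big(\frac{|\zeta_s|^2}{s^2}+\frac1s\Big)ds .$$
For large $t$ we have $|W_t|\le t^{2/3}$ and $c|\zeta_t|/t\le\frac13$. Hence
$$\ell'\le\frac{\ell+t^{2/3}}{3t}+\frac ct .$$
It follows that $\ell$, and therefore $\zeta$, is $O(t^{2/3})$. Substituting this into the definition of $\ell$ gives $\ell=O(t^{1/3})$. Therefore
$$\sqrt t\,(\mu_t-y)=(Q_t/t)^{-1}\big(W_t/\sqrt t+o(1)\big).$$
Rényi's mixing theorem [15] states that the central limit theorem for independent, identically distributed summands remains valid under conditioning on any fixed event of positive probability. Thus $W_t/\sqrt t\Rightarrow\mathcal N(0,C(y))$ given $\{\mu_t\to y\}$. Restoring the original time unit proves (c). ∎

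### A.5 Proof of Theorem 2

We use the original time unit, so that $r=\Lambda(x)$ is exponentially small in $x^2$. Constants in this section do not depend on $x$.

**Before the first spike.** The solution of (1) does not depend on $x$. Put $u=\log\mu$, $z=S\mu^2$ and $\kappa=\Sigma S\in(0,1)$. Then $\dot u=g\kappa>0$, and
$$\frac{d\log Q}{du}=z-1,\qquad\frac{d\log z}{du}=2+\kappa(z-1)\ge1,\qquad\frac{d\log g}{du}=-z-\frac\kappa2(z-1)^2 .$$
If $u$ were bounded, then $z\le\mu^2$ and $\log Q$ would be bounded. Then $\dot u$ would be bounded away from zero, a contradiction. So $u\to\infty$, $z\to\infty$ and $(\log Q)/u\to\infty$.

In particular $z=Q^{o(1)}$ and $\kappa z\to0$, so $d\log g/d\log Q\to-1$. Hence $\dot Q=gS(z-1)=Q^{-1+o(1)}$, which gives $Q_t=t^{1/2+o(1)}$.

Put $a=\sqrt{2+p_1}$. With probability tending to one, no spike occurs before time $|x|^8$. At that time $Q\ge|x|^3$ and $\mu\ge2a$, for large $|x|$.

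**After the initial silence.** Restart time there, and let $T=\inf\{t:\mu_t<a\}$. When $\mu\ge a$ and $\Sigma\le1$ we have $z\ge1$, so $Q$ does not decrease between spikes. Thus $Q_t\ge|x|^3+N_t$ before $T$.

Let $f(\mu)=(2a-\mu)_+^2$. For $a\le\mu\le2a$ and $\Sigma\le1$, the quantity $gS\mu$ is at least some $c_3>0$. Since $K\le\Sigma$ and $f'$ is 2-Lipschitz,
$$\mathcal Lf\le-|f'|\,\Sigma\,\big(c_3-r\,\mathrm E|\theta-\mu|\big)+r\Sigma^2\,\mathrm E(\theta-\mu)^2 .$$
The first term is nonpositive for large $|x|$, because $r|x|\to0$. For $\mu\ge2a$, we have $f=f'=0$, and after a spike $f\le K^2(\theta-2a)^2$. So $\mathcal Lf\le c\,rx^2\Sigma^2$ before $T$. Dynkin's formula now gives
$$a^2\Pr(T<\infty)\le cx^2\,\mathrm E\int_0^\infty\frac{r\,dt}{(|x|^3+N_t)^2}=cx^2\sum_{j\ge0}\frac1{(|x|^3+j)^2}=O(|x|^{-1}).$$
On $\{T=\infty\}$ the mean stays positive, so it cannot converge to $x$. Since $\Psi(x)<0$ for large $|x|$, Theorem 1(b) shows that it converges to $x^\dagger$. ∎
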